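\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfTh}{\mathbf{\Theta}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Contraction to a Flow-Invariant Subspace:\\
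A Proof by Elementary Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Concurrent synchronization in a network amounts to convergence to a
  flow-invariant linear subspace. Pham and Slotine showed that a
  trajectory approaches such a subspace exponentially whenever an
  auxiliary system on the orthogonal complement is contracting. We
  give a one-page, self-contained proof of their theorem. It covers
  every uniformly positive definite $C^1$ metric, state- and
  time-dependent ones included, for dynamics that are continuous with
  continuous Jacobian. It yields an explicit bound, valid as long as
  the trajectory exists. Only the chain rule, the mean value theorem
  and uniform continuity are used. No flow is constructed or
  differentiated, and no geodesic or convergence theorem for a
  numerical scheme is needed. The basic estimate of contraction
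  theory, on which the original proof rests, follows as a corollary.
\end{abstract}

\section{Introduction}

Networks of coupled dynamical elements often split into groups, with
the members of each group moving in unison. Such \emph{concurrent
synchronization} is described by equalities $\bfx_i=\bfx_j$ between
individual states. These equalities define a linear subspace $\sM$ of
the global state space, and the stability question is whether
trajectories approach $\sM$.

The main theorem of Pham and Slotine~\cite[Theorem~3]{PhamSlo} gives a
sufficient condition. Following the idea of partial
contraction~\cite{WangSlo}, they treat the component of a trajectory
along $\sM$ as an input to an auxiliary system on $\sM^\perp$. Both
the origin and the transverse component of the trajectory solve this
system. If it is contracting, the theorem of Lohmiller and
Slotine~\cite{LohSlo} brings these two solutions together. Later work
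has treated non-Euclidean norms and seminorms~\cite{RusSlo,JafCisBul},
submanifolds~\cite{ManSlo}, and the relation to horizontal
contraction~\cite{ForSep,WuDim}.

The reduction takes a few lines, and all the analysis lies in the
contraction theorem, whose origins go back to Lewis~\cite{Lewis}. For
a state-dependent metric, the proofs known to us transport a path by
the flow and differentiate with respect to initial
conditions~\cite{LohSlo,PhamNote,ForSep}, or work with minimizing
geodesics~\cite{ManSlo}, or pass to the limit in a convergent Euler
scheme~\cite{PhamSlo2}. An intrinsic treatment is given
in~\cite{SimBul}.

In this paper we prove the theorem of~\cite{PhamSlo} without these
tools. We update a path from the origin to the transverse state
finitely many times, by an explicit formula. Two choices keep the
argument short:
\begin{itemize}
\item After each Euler step, the end of the path is put back on the
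  true trajectory. There is then no numerical solution whose
  convergence has to be shown.
\item A path is measured by its largest speed rather than by its
  length. This one number confines positions and velocities to a
  compact set, so all remainders are uniformly small.
\end{itemize}
The closest earlier argument is that of~\cite{PhamSlo2}, where Euler
steps and an affine displacement of a path both appear, in a
stochastic and globally Lipschitz setting.

Section 2 gives the definitions, the theorem and its complete proof.
Section 3 compares the proof with earlier ones and says which ideas
come from them. Section 4 gives two examples.

\section{Basic Tools and Main Result}

\subsection{Contracting systems}

Norms are Euclidean. For a square matrix $\bfA$, we write
$\lambda_{\min}(\bfA)$ and $\lambda_{\max}(\bfA)$ for the extreme
eigenvalues of $(\bfA+\bfA^\top)/2$.

Consider a system $\dot\bfy=\bfg(\bfy,t)$ in $\R^m$, with Jacobian
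$\bfJ=\partial\bfg/\partial\bfy$. Given an invertible matrix
$\bfTh(\bfy,t)$ of class $C^1$, its \emph{generalized Jacobian} is
\[
\bfF=(\dot\bfTh+\bfTh\bfJ)\,\bfTh^{-1},\qquad\text{where}\quad
\dot\bfTh=\frac{\partial\bfTh}{\partial t}
+\sum_{i=1}^m g_i\,\frac{\partial\bfTh}{\partial y_i}.
\]
As in~\cite{LohSlo,PhamSlo}, the system is \emph{contracting} in the
metric $\bfTh^\top\bfTh$, with rate at least $\lambda>0$, if for some
$\beta>0$ and all $\bfy,t$,\footnote{The definition of uniform
negative definiteness in~\cite[section~2.1]{PhamSlo} is printed with
$\lambda_{\min}$. The rate in Theorem~1 there shows that
$\lambda_{\max}$ is meant.}
\begin{equation}
  \label{equ:contracting}
  \bfTh^\top\bfTh\ge\beta\,\bfI,\qquad
  \lambda_{\max}(\bfF)\le-\lambda .
\end{equation}
The metric need not be bounded above. This definition is all that we
take from contraction theory.

\subsection{Convergence to a flow-invariant subspace}

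Consider in $\R^n$ the system
\begin{equation}
  \label{equ:main}
  \dot\bfx=\bff(\bfx,t),
\end{equation}
where $\bff$ and $\partial\bff/\partial\bfx$ are continuous. Let $\sM$
be a linear subspace of codimension $m$ that is \emph{flow-invariant},
meaning that $\bff(\sM,t)\subset\sM$ for all $t$. Let the rows of the
$m\times n$ matrix $\bfV$ be an orthonormal basis of $\sM^\perp$. Then
$\bfP=\bfI-\bfV^\top\bfV$ is the orthogonal projection onto $\sM$
(written $\mathbf{U}^\top\mathbf{U}$ in~\cite{PhamSlo}), and
$\dist(\bfx,\sM)=\|\bfV\bfx\|$.

\begin{theorem}[Pham and Slotine, with an explicit constant]
  \label{theorem:main}
  In this setting, let $\bfx_p$ be a solution of~\eqref{equ:main} on
  $[0,T^*)$, where $T^*\le\infty$, and let $\bfz_0=\bfV\bfx_p(0)$.
  Assume that the auxiliary system
  \begin{equation}
    \label{equ:aux}
    \dot\bfy=\bfg(\bfy,t):=
    \bfV\bff\big(\bfV^\top\bfy+\bfP\bfx_p(t),\,t\big)
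  \end{equation}
  satisfies~\eqref{equ:contracting} on $\R^m\times[0,T^*)$ for some
  $\bfTh$ of class $C^1$. Then, for $0\le t<T^*$,
  \begin{equation}
    \label{equ:bound}
    \dist(\bfx_p(t),\sM)\le C e^{-\lambda t},\qquad
    C=\frac{1}{\sqrt\beta}\,\max_{0\le s\le1}
    \|\bfTh(s\bfz_0,0)\,\bfz_0\| .
  \end{equation}

  In particular, if the assumption holds for every $\bfx_p$, then
  every trajectory approaches $\sM$ exponentially, in the sense
  of~\eqref{equ:bound}. If it holds with a common metric and a common
  $\lambda$, then all trajectories do so at rate $\lambda$, and $C$ is
  a continuous function of $\bfz_0$ alone.
\end{theorem}

\textbf{Proof :} Put $\bfz=\bfV\bfx_p$. Since
$\bfV^\top\bfz+\bfP\bfx_p=\bfx_p$ and $\bff(\bfP\bfx_p,t)\in\sM$,
\begin{equation}
  \label{equ:ends}
  \dot\bfz=\bfg(\bfz,t),\qquad \bfg(\zeros,t)=\zeros .
\end{equation}
Define
\[
Q(\bfy,\bfv,t)=\beta^{-1}e^{2\lambda t}\,\|\bfTh(\bfy,t)\bfv\|^2
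\ \ge\ e^{2\lambda t}\|\bfv\|^2 .
\]
A \emph{path at time $t$} is a $C^1$ map $\gamma:[0,1]\to\R^m$ with
$\gamma(0)=\zeros$ and $\gamma(1)=\bfz(t)$. Its \emph{cost} is
$\max_s Q(\gamma(s),\gamma'(s),t)$. The segment $s\mapsto s\bfz_0$ is
a path at time $0$ of cost $C^2$.

Fix $T\in(0,T^*)$ and $\rho>C$. A path at time $t$ of cost at most
$\rho^2$ satisfies, for all $s$,
\begin{equation}
  \label{equ:confined}
  \|\gamma'(s)\|\le\rho e^{-\lambda t}
  \qquad\text{and hence}\qquad
  \|\gamma(s)\|\le\rho e^{-\lambda t}.
\end{equation}
It is enough to find such a path at time $T$. Indeed, taking $s=1$ and
letting $\rho\downarrow C$ then gives $\|\bfz(T)\|\le Ce^{-\lambda T}$.

\emph{One step.} Given a path $\gamma$ at time $t$ and $0\le h\le T-t$,
set
\begin{equation}
  \label{equ:step}
  \gamma_h(s)=\gamma(s)+h\,\bfg(\gamma(s),t)+s\,\bfr,\qquad
  \bfr=\bfz(t+h)-\bfz(t)-h\dot\bfz(t).
\end{equation}
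By~\eqref{equ:ends}, $\gamma_h$ is a path at time $t+h$. With
$\bfy=\gamma(s)$ and $\bfv=\gamma'(s)$, its cost is the maximum over
$s$ of
\[
q(h)=Q\big(\bfy+h\,\bfg(\bfy,t)+s\bfr,\ \
\bfv+h\,\bfJ(\bfy,t)\bfv+\bfr,\ \ t+h\big).
\]
Regard $s,\bfy,\bfv,t$ as free parameters in this formula. Both $\bfr$
and $\partial\bfr/\partial h=\dot\bfz(t+h)-\dot\bfz(t)$ vanish at
$h=0$, so the chain rule and~\eqref{equ:contracting} give
\begin{equation}
  \label{equ:key}
  q'(0)=2\beta^{-1}e^{2\lambda t}\,
  (\bfTh\bfv)^\top(\bfF+\lambda\bfI)(\bfTh\bfv)\le0 .
\end{equation}

\emph{Finitely many steps.} The derivative $q'(h)$ is jointly
continuous in $(h,s,\bfy,\bfv,t)$, hence uniformly continuous on the
compact set
\[
t,h\ge0,\qquad t+h\le T,\qquad 0\le s\le1,\qquad
\|\bfy\|,\|\bfv\|\le\rho e^{-\lambda t}.
\]
By~\eqref{equ:key}, there is therefore an integer $N\ge1$ such that
$q'(h)\le(\rho^2-C^2)/T$ on this set whenever $h\le T/N$.
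By~\eqref{equ:confined} and the mean value theorem, a step of size
$T/N$ applied to a path of cost at most $\rho^2$ raises the cost by at
most $(\rho^2-C^2)/N$.

Start from the segment. By induction, $k\le N$ such steps produce a
path at time $kT/N$ of cost at most
$C^2+k(\rho^2-C^2)/N\le\rho^2$. For $k=N$ this is the required path.
The last two assertions are read off from~\eqref{equ:bound}.\ $\Box$

\medskip

The first consequence is the criterion used in the applications
of~\cite{PhamSlo}.

\begin{coro}[Constant metrics]
  \label{coro:constant}
  Let $\sM$ be flow-invariant for~\eqref{equ:main}. Assume that, for a
  constant invertible $\bfTh$, some $\lambda>0$ and all $\bfx,t$,
  \[
  \lambda_{\max}\Big(\bfTh\bfV\frac{\partial\bff}{\partial\bfx}
  \bfV^\top\bfTh^{-1}\Big)\le-\lambda .
  \]
  Then every solution satisfies, as long as it exists,
  \[
  \dist(\bfx(t),\sM)\le\|\bfTh\|\,\|\bfTh^{-1}\|\,
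  e^{-\lambda t}\,\dist(\bfx(0),\sM).
  \]
\end{coro}

\textbf{Proof :} Here $\dot\bfTh=\zeros$ and
$\bfJ=\bfV\frac{\partial\bff}{\partial\bfx}\bfV^\top$,
so~\eqref{equ:contracting} holds for every $\bfx_p$ with
$\beta=\|\bfTh^{-1}\|^{-2}$.\ $\Box$

\medskip

The second is the estimate of Lohmiller and Slotine~\cite{LohSlo}.

\begin{coro}[Contraction]
  \label{coro:contraction}
  Assume that system~\eqref{equ:main} itself
  satisfies~\eqref{equ:contracting}, with $\bfTh$ of class $C^1$. Let
  $\bfa$ and $\bfb$ be two solutions and $\bfz_0=\bfb(0)-\bfa(0)$. As
  long as both exist,
  \[
  \|\bfb(t)-\bfa(t)\|\le\frac{e^{-\lambda t}}{\sqrt\beta}\,
  \max_{0\le s\le1}\|\bfTh(\bfa(0)+s\bfz_0,0)\,\bfz_0\| .
  \]
\end{coro}

\textbf{Proof :} The difference $\bfb-\bfa$ solves
$\dot\bfy=\bff(\bfa(t)+\bfy,t)-\dot\bfa(t)$, for which $\{\zeros\}$ is
flow-invariant. Use the transform $\bfTh(\bfa(t)+\bfy,t)$. The two
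terms containing $\dot\bfa$ cancel in its total derivative, so the
generalized Jacobian is $\bfF(\bfa(t)+\bfy,t)$. Apply
Theorem~\ref{theorem:main} with $\bfV=\bfI$.\ $\Box$

\medskip

{\bf Remarks}
\begin{itemize}
\item \emph{Lifetime of the trajectory.} Convergence as $t\to\infty$
  presupposes $T^*=\infty$, which is implicit in~\cite{PhamSlo}. The
  hypothesis cannot guarantee it, since it does not control the motion
  along $\sM$. An example is $\dot x_1=x_1^2$, $\dot x_2=-x_2$ with
  $\sM=\{x_2=0\}$. The bound~\eqref{equ:bound} holds whether or not
  $T^*$ is finite.

\item \emph{Contraction near the subspace.} The inequality on $\bfF$
  was needed only in the shrinking region
  $\|\bfy\|\le\rho e^{-\lambda t}$. With the other hypotheses
  unchanged, it suffices to assume it there, for a single $\rho>C$.
  No invariance of this region has to be checked.
\end{itemize}

\section{Discussion}

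\subsection{Comparison with earlier proofs}

Corollary~\ref{coro:contraction} shows that the case $\sM=\{\zeros\}$
of Theorem~\ref{theorem:main} already contains the contraction
estimate. The argument of~\cite{PhamSlo} consists of~\eqref{equ:ends}
and a citation of that estimate, so it has to be counted together with
one of the following proofs.

\begin{enumerate}
\item \emph{Transport by the flow}~\cite{LohSlo,PhamNote,ForSep}. This
  is the simplest earlier route that we know. One solves the system
  from every point of a path and applies the
  computation~\eqref{equ:key} to the tangent vector of the transported
  path. Three facts are required:
  \begin{itemize}
  \item[(a)] these solutions exist locally and are unique;
  \item[(b)] all of them survive until time $T$;
  \item[(c)] they are differentiable in the initial point, and the
    derivative obeys the variational equation.
  \end{itemize}
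  Facts (a) and (c) are quoted from the theory of differential
  equations. Fact (b) is often made an assumption, as
  in~\cite{ForSep,WuDim}. It is not a hypothesis of
  Theorem~\ref{theorem:main}, so this route needs a continuation
  argument as well.

\item \emph{Geodesics} (see~\cite{ManSlo}). One obtains a minimizing
  geodesic from the Hopf--Rinow theorem. One then either transports it
  by the flow or uses the first variation formula. In the second case
  Dini derivatives are needed, because the distance may fail to be
  differentiable on the cut locus.

\item \emph{Discretization}~\cite{PhamSlo2}. One proves a
  discrete-time contraction theorem using geodesics, applies it to the
  Euler scheme, and invokes the convergence of the scheme. That paper
  treats stochastic systems and assumes global Lipschitz and growth
  bounds, which Theorem~\ref{theorem:main} does not provide.
\end{enumerate}

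In section 2, formula~\eqref{equ:step} and one use of uniform
continuity take the place of (a), (b) and (c). No differential equation
is solved and no functional is minimized. This is the sense in which
the proof is simpler. If (a), (b) and (c) are granted, what remains of
the first route is also very short; the saving is that they no longer
have to be established.

\subsection{Origin of the ingredients}

The auxiliary system and the identities~\eqref{equ:ends} are
from~\cite{PhamSlo}, building on~\cite{WangSlo}. The
computation~\eqref{equ:key} is the basic one of contraction
analysis~\cite{LohSlo}, and $Q$ plays the role of a differential
Lyapunov function~\cite{ForSep}. Applying Euler steps to a path is
from~\cite{PhamSlo2}. So is moving the ends of a path by a term affine
in $s$, which serves there (Proposition~2) to account for noise. What
we add is the use of that term to cancel the truncation error at each
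step, together with a cost that supplies its own compactness
through~\eqref{equ:confined}.

\subsection{The constant-metric case}
\label{sec:constant}

For Corollary~\ref{coro:constant} alone there is a shorter, classical
argument, associated with Krasovskii and Demidovich
(see~\cite{Pavlov}). Put $\bfw=\bfTh\bfz$. Since
$\bfg(\bfz,t)=\int_0^1\bfJ(s\bfz,t)\bfz\,ds$,
\[
\frac12\frac{d}{dt}\|\bfw\|^2
=\int_0^1\bfw^\top\bfF(s\bfz,t)\,\bfw\,ds\le-\lambda\|\bfw\|^2 .
\]
We claim no improvement in that case. This computation does not cover
state-dependent metrics, which can be necessary, as
section~\ref{sec:nonlinear} shows.

\section{Examples}

\subsection{Diffusively coupled identical elements}

Consider the network
$\dot\bfx_i=\bfc(\bfx_i,t)+\sum_{j\ne i}\bfK_{ij}(\bfx_j-\bfx_i)$,
with $\bfc$ smooth and constant gains $\bfK_{ij}$. Let $\bfL$ be its
Laplacian matrix. The subspace on which all the $\bfx_i$ agree is
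flow-invariant. The global Jacobian is the block-diagonal matrix of the
individual Jacobians, minus $\bfL$. Since $\bfV^\top$ preserves norms,
Corollary~\ref{coro:constant} applies with $\bfTh=\bfI$ whenever
\[
\lambda:=\lambda_{\min}(\bfV\bfL\bfV^\top)-
\sup_{\bfa,t}\lambda_{\max}
\Big(\frac{\partial\bfc}{\partial\bfx}(\bfa,t)\Big)>0 .
\]
This recovers the synchronization condition
of~\cite[section~2.3]{PhamSlo}.

\subsection{A coupling that requires a state-dependent metric}
\label{sec:nonlinear}

Consider two scalar elements with a common continuous input $u$,
\[
\dot x_i=u(t)+\frac{1}{\sqrt2}\,
\psi\Big(\frac{x_i-x_j}{\sqrt2}\Big),\quad \{i,j\}=\{1,2\},
\qquad \psi(y)=-\frac{2y+\sin y}{2+\cos y}.
\]
Take $\sM=\{x_1=x_2\}$ and $\bfV=(1,-1)/\sqrt2$. Since $\psi$ is odd,
the auxiliary system is $\dot y=\psi(y)$. At $y=3\pi/2+2k\pi$ one has
$\psi'(y)=-1+(2y-1)/4$, so $\psi'$ is unbounded above. The auxiliary
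system is thus neither globally Lipschitz nor contracting in any
state-independent metric.

With $\Theta(y)=2+\cos y\in[1,3]$, however, the generalized Jacobian
is $(\Theta\psi)'/\Theta=-1$. Theorem~\ref{theorem:main} applies with
$\beta=\lambda=1$ and gives
\[
|x_1(t)-x_2(t)|\le3e^{-t}\,|x_1(0)-x_2(0)| .
\]

\end{document}
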